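\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PR}{\mathbf{P}}
\newcommand{\ER}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\CU}{\mathcal{C}}
\newcommand{\DU}{\mathcal{D}}
\newcommand{\TU}{\mathcal{T}}
\newcommand{\NU}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\title{The Optimal Factor in the Vapnik--Chervonenkis Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a finite class of classifiers, the probability that some empirical error deviates upward by $\varepsilon$ is at most the size of the class times $e^{-2n\varepsilon^2}$.
We determine what should replace the size for an infinite class.
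First, we prove that for $\varepsilon\le 1/4$ the growth function at $n$ suffices, with no additional constant and no loss in the exponent.
Second, for every VC class we find the best possible factor up to logarithms.
It is given by the number of nearly balanced dichotomies of $n\varepsilon^2$ points, divided by $\varepsilon\sqrt n$.
For half-spaces this improves Talagrand's bound by a power in every dimension $d\ge2$.
It also shows that the exponent known for multivariate distribution functions is correct for half-spaces if and only if the halving hyperplane conjecture holds.
\end{abstract}

\maketitle

\section{Introduction}
A classifier is usually chosen from a large family by its performance on a training set.
Its observed accuracy is therefore optimistic, and a significance statement about it needs a correction for selection.
For a finite family, the Bonferroni correction multiplies Hoeffding's bound~\cite{Hoeffding} by the number of classifiers.
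For an infinite family, such as linear classifiers, one would like to multiply by the number of classifiers that the sample can distinguish.

This leads to two questions.
Is such a correction valid?
What is the smallest valid correction for a given family?

Formally, let $X_1,\dots,X_n$ be independent random points of a space $\mathcal X$ with distribution $\mu$, and let $\mu_n$ be their empirical measure.
For a class $\CU$ of measurable sets, put
\[
  \Delta_n=\sup_{A\in\CU}\bigl(\mu_n(A)-\mu(A)\bigr),\qquad \lambda=\varepsilon\sqrt n .
\]
In classification, $\CU$ consists of the sets of labelled examples on which the classifiers err.
Downward deviations are treated by passing to complements.
The \emph{trace} of $A$ on points $x_1,\dots,x_m$, not necessarily distinct, is $\{i\le m: x_i\in A\}$.
The \emph{growth function} $\Pi(m)$ is the largest number of traces of $\CU$ on $m$ points, and $G(m)\le\Pi(m)$ is the expected number of traces on $X_1,\dots,X_m$.
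The first question asks whether
\begin{equation}\label{eq:naive}
  \PR(\Delta_n>\varepsilon)\le \Pi(n)\,e^{-2n\varepsilon^2}.
\end{equation}

Inequality~\eqref{eq:naive} appears in textbooks as a heuristic that has to be weakened before it can be proved~\cite[Chapter~2]{AML}.
The usual proof introduces a second sample, and pays either in the exponent or in the argument of $\Pi$.
For two-sided deviations, Vapnik and Chervonenkis~\cite{VC} obtained $4\Pi(2n)e^{-n\varepsilon^2/8}$, Vapnik~\cite{Vapnik} obtained $4G(2n)e^{-n(\varepsilon-1/n)^2}$, and Devroye~\cite{Devroye} reached Hoeffding's exponent with a constant multiple of $\Pi(n^2)$.
Further explicit bounds are given in~\cite{Lugosi,Catoni,Leboeuf}.
To our knowledge, \eqref{eq:naive} has not been proved even up to a constant factor.

The second question was studied by Alexander~\cite{Alexander}, Massart~\cite{Massart86} and Talagrand~\cite{Talagrand}.
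For VC dimension $v$ and $\lambda^2\ge v$, Talagrand proved
\begin{equation}\label{eq:talagrand}
  \PR(\Delta_n>\varepsilon)\le \frac C\lambda\Bigl(\frac{C\lambda^2}{v}\Bigr)^{v}e^{-2\lambda^2}.
\end{equation}
He also lowered the power of $\lambda$ under an entropy condition on the sets of measure close to $1/2$.
The best factor is known for special classes: it is $1$ for half-lines~\cite{Massart90} and has order $\lambda^{2d-2}$ for orthants in $\mathbb R^d$~\cite{AdlerBrown,Talagrand}.
For half-spaces, the entropy form of~\eqref{eq:talagrand} gives $\lambda^{2d-1}$.
Half-spaces under regular distributions are considered in~\cite{AdlerSam,Burr}.
The recent works~\cite{Bartl,Kontorovich} concern the size of the deviations up to constant multiples, which does not determine the factor.

We answer the two questions by two different approaches.

In the first approach, we generate a biased sample for every set of the class from the same random points, and count how many different samples arise.
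This proves~\eqref{eq:naive} for every class and all $\varepsilon\le1/4$, and in fact only about $4\varepsilon n$ points enter the count.
Some restriction on $\varepsilon$ is necessary.
The argument can be viewed as a data processing inequality for maximal leakage~\cite{Issa}.
A related comparison between noise and erasures on the Boolean cube is due to Samorodnitsky~\cite{Samorodnitsky}.

In the second approach, we allow a constant that depends on $v$.
Then $\lambda^2=n\varepsilon^2$ points suffice, and only the traces containing about half of them need to be counted.
The resulting bound implies~\eqref{eq:talagrand}, and we prove that it is optimal up to logarithms for each individual class.
Here we use Talagrand's localization to sets of measure near $1/2$ and Haussler's packing argument~\cite{Haussler} in the form given by Mustafa~\cite{Mustafa}.

Finally, we apply this bound to discs and half-spaces.
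Zhiyanov et al.~\cite{Zhiyanov} bounded the \emph{p}-value of a planar two-sample test by counting traces of a prescribed size, known as $k$-sets, with Dey's theorem.
We use the same kind of count for our upper bounds, and show that the connection with $k$-sets also runs in the opposite direction.

\section{Results}
We assume that $\CU$ is countable.
The bounds extend to classes whose members are pointwise limits of sets from a countable subclass, such as closed half-spaces and discs.
Logarithms are natural.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line; subscripts indicate dependence on parameters.

\subsection{Explicit bounds}
For $0\le\theta\le1$, let $G_\theta(n)=\ER\,G(M)$, where $M$ is binomial with parameters $n$ and $\theta$.
Clearly, $G_\theta(n)\le G(n)\le\Pi(n)$.

\begin{theorem}\label{thm:product}
For any $\CU$, $\mu$, $n$ and $\theta\in[-1,1]$,
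\[
  \ER\sup_{A\in\CU}\prod_{i\le n}\Bigl(1+\theta\bigl(\I_A(X_i)-\mu(A)\bigr)\Bigr)\le G_{|\theta|}(n).
\]
\end{theorem}

Denote $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

\begin{corollary}\label{cor:explicit}
The following bounds hold for any $\CU$, $\mu$ and $n$.
\begin{enumerate}[label=C\arabic*), ref=C\arabic*]
\item\label{c:hoeffding}
If $0<\varepsilon\le1/4$, then
\[
  \PR(\Delta_n>\varepsilon)\le G_{4\varepsilon}(n)\,e^{-2n\varepsilon^2}\le\Pi(n)\,e^{-2n\varepsilon^2}.
\]
Twice this bound holds for $\sup_A|\mu_n(A)-\mu(A)|$.
\item\label{c:chernoff}
If $0<p<q$ and $\theta=(q-p)/(p(1-p))\in(0,1]$, then
\[
  \PR\bigl(\exists A\in\CU:\ \mu(A)\le p,\ \mu_n(A)\ge q\bigr)\le G_\theta(n)\,e^{-n\kl(q,p)}.
\]
\item\label{c:net}
For any $\varepsilon>0$,
\[
  \PR\bigl(\exists A\in\CU:\ \mu(A)\ge\varepsilon,\ \mu_n(A)=0\bigr)\le G(n)\,(1+\varepsilon)^{-n}.
\]
\end{enumerate}
\end{corollary}

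For VC dimension $v\le\theta n$, Sauer's lemma gives $G_\theta(n)\le\sum_{i\le v}\binom ni\theta^i\le(e\theta n/v)^v$.
Thus the factor in~\ref{c:hoeffding} is at most $(4en\varepsilon/v)^v$ when $v\le4n\varepsilon$.
Bounds with the exact large deviation exponent, as in~\ref{c:chernoff}, were obtained in~\cite{Vayatis} with a higher power of $n$.
The bound~\ref{c:net} sharpens the estimate $2\Pi(2n)2^{-\varepsilon n/2}$ of~\cite{Blumer}; see also~\cite{KPW}.

\begin{remark}\label{rem:range}
The restriction on $\varepsilon$ cannot be dropped.
Let $\mu$ have finitely many very small atoms, and let $\CU$ consist of the subsets with at most $n$ elements of a set of measure $x$.
For $x=1$, the deviation $\Delta_n$ is arbitrarily close to $1$, so~\eqref{eq:naive} fails for $\sqrt{(\log2)/2}<\varepsilon<1$.
For $x=\varepsilon/(2-\varepsilon)$, we have $G(n)\le(1+x)^n$ and
\[
  \PR(\Delta_n>\varepsilon)\ge e^{-n\kl(\varepsilon,x)-o(n)}\ge G(n)\,2^{-\varepsilon n-o(n)}.
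\]
Hence the bound $G(n)e^{-2n\varepsilon^2}$ already fails for $(\log2)/2<\varepsilon<1$.
\end{remark}

\subsection{Optimal bounds}
From now on, $\CU$ has VC dimension $v$, where $1\le v<\infty$.

\begin{definition}
A trace $T$ on $j$ points is \emph{balanced} if $\bigl||T|-j/2\bigr|\le\sqrt j$.
For real $m\ge0$, let $B(m)$ be the largest number of balanced traces on at most $m$ points.
Let $b_\mu(m)$ be the maximum over $0\le j\le m$ of the expected number of balanced traces on $X_1,\dots,X_j$.
\end{definition}

The empty sample has one balanced trace, so $1\le b_\mu(m)\le B(m)\le\Pi(\lfloor m\rfloor)$.

\begin{theorem}\label{thm:upper}
For any $\mu$, $n$ and $\lambda>0$,
\[
  \PR(\sqrt n\,\Delta_n>\lambda)\le C^v\,\frac{b_\mu(\lambda^2)}{\lambda}\,e^{-2\lambda^2}.
\]
\end{theorem}

Since $b_\mu(\lambda^2)\le(e\lambda^2/v)^v$ for $\lambda^2\ge v$, this contains~\eqref{eq:talagrand}.
To state the converse, we introduce the smallest factor that is valid for all distributions and sample sizes.

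\begin{definition}
The \emph{optimal factor} of $\CU$ is
\[
  F(\lambda)=\sup_{\mu,\,n}\ e^{2\lambda^2}\,\PR(\sqrt n\,\Delta_n>\lambda).
\]
\end{definition}

\begin{theorem}\label{thm:lower}
Suppose that $\CU$ contains a set other than $\emptyset$ and $\mathcal X$.
Then, for $\lambda\ge\lambda_0(v)$,
\[
  \frac{c_v}{(\log\lambda)^{2v}}\,\frac{B(\lambda^2)}{\lambda}
  \le\frac c\lambda\,B\Bigl(\frac{\lambda^2}{(v+1)^2\log^2\lambda}\Bigr)
  \le F(\lambda)\le C^v\,\frac{B(\lambda^2)}{\lambda}.
\]
\end{theorem}

\begin{remark}
For the error sets of a family of binary classifiers, $\Pi(m)\le B(2m)\le\Pi(2m)$.
Indeed, if each of $m$ inputs is taken with both labels, then all traces are balanced.
So the optimal correction for the generalization gap is the growth function at a sample size of order $n\varepsilon^2$, divided by $\varepsilon\sqrt n$, up to logarithms.
\end{remark}

\subsection{Application to discs and half-spaces}
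For geometric classes, balanced traces can be a small part of all traces.
For discs in the plane, \eqref{eq:talagrand} gives the factor $\lambda^5$.

\begin{corollary}[Discs]\label{cor:discs}
For closed discs in the plane and large $\lambda$, we have $c\lambda^4\le F(\lambda)\le C\lambda^4$.
\end{corollary}

Consider $s$ points in general position in $\mathbb R^d$, with $s-d$ even.
A hyperplane through $d$ of them is \emph{halving} if $(s-d)/2$ points lie on each side.
Let $H_d(s)$ be the largest possible number of halving hyperplanes.
The halving hyperplane conjecture, which goes back to~\cite{ELSS} for $d=2$, states that $H_d(s)=s^{d-1+o(1)}$.

\begin{theorem}\label{thm:halfspaces}
Let $\CU$ be the class of closed half-spaces in $\mathbb R^d$, $d\ge2$.
There is $\kappa_d>0$, with $\kappa_2=2/3$, such that for large $\lambda$,
\[
  \lambda^{2d-2}\exp\bigl(c_d\sqrt{\log\lambda}\bigr)\le F(\lambda)\le C_d\,\lambda^{2d-1-\kappa_d}.
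\]
Moreover, $F(\lambda)=\lambda^{2d-2+o(1)}$ if and only if $H_d(s)=s^{d-1+o(1)}$.
\end{theorem}

In particular, the half-plane Kolmogorov--Smirnov statistic has tail at most $C\lambda^{7/3}e^{-2\lambda^2}$ for $\lambda\ge1$, under every distribution and for every $n$.
No bound $C\lambda^2e^{-2\lambda^2}$ is valid, although such a bound holds for quadrants.

\section{Materials and methods}
We use the following known results.

\subsection{Classes of finite VC dimension}
Let $V\subset\{0,1\}^m$ have VC dimension at most $v$.
\begin{enumerate}[label=V\arabic*), ref=V\arabic*]
\item\label{v:sauer}
Sauer's lemma: $|V|\le\sum_{i\le v}\binom mi\le(m+1)^v$, and $|V|\le(em/v)^v$ for $m\ge v$.
\item\label{v:edges}
At most $v|V|$ unordered pairs of elements of $V$ differ in exactly one coordinate~\cite{Haussler}.
\item\label{v:variance}
Any random vector $\xi$ with values in $V$ satisfies $\sum_i\ER\Var(\xi_i\mid\xi_j,\,j\ne i)\le v$~\cite{Haussler}.
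\end{enumerate}

\subsection{Discrete geometry}
Consider $m$ points in general position in $\mathbb R^d$.
A \emph{$k$-facet} is an oriented simplex spanned by $d$ of them with exactly $k$ points strictly on its positive side.
See~\cite[Chapters 9 and 11]{Matousek} for background.
\begin{enumerate}[label=G\arabic*), ref=G\arabic*]
\item\label{g:lee}
For $d=2$ and $0<k<m$, discs have $O(k(m-k))$ traces of size $k$, since these are the regions of the order-$k$ Voronoi diagram~\cite{Lee}.
\item\label{g:dey}
For $d=2$, the total number of $k$-facets over $w$ consecutive values of $k$ is $O(m^{4/3}w^{2/3})$~\cite{Dey}.
\item\label{g:lovasz}
Lov\'asz's lemma: for each $k$, a generic line meets at most $C_dm^{d-1}$ of the $k$-facets~\cite{Welzl}.
\item\label{g:selection}
The second selection lemma: there is $\sigma_d\ge1$ such that among any $\alpha m^d$ full-dimensional simplices spanned by $m$ points in general position in $\mathbb R^{d-1}$, at least $c_d\alpha^{\sigma_d}m^d-C_dm^{d-1}$ have a common interior point~\cite{ABFK,Matousek}.
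\item\label{g:toth}
$H_d(s)\ge s^{d-1}\exp(c_d\sqrt{\log s})$ for large $s$~\cite{Toth}.
\item\label{g:levels}
If $H_d(s)=O(s^{d-1+\gamma})$ with $0<\gamma<1$, then the number of $k$-facets is $O(m^{d-1+\gamma})$ uniformly in $k$~\cite{AACS}.
\end{enumerate}

\section{Discussion}
The losses in the classical forms of the Vapnik--Chervonenkis inequality come from its proof.
For deviations up to $1/4$, an infinite class may be treated exactly as a finite class with $\Pi(n)$ elements.
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the effective number of elements is smaller still.
It depends on $n$ only through $n\varepsilon^2$, and it counts only balanced dichotomies.
We have not optimized the constant in Theorem~\ref{thm:upper}, so Corollary~\ref{cor:explicit} is the bound to use in numerical work.

Three points remain open.
We do not know whether~\eqref{eq:naive} holds for $1/4<\varepsilon\le\sqrt{(\log2)/2}\approx0.59$.
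The two sides of Theorem~\ref{thm:lower} differ by a power of $\log\lambda$.
Finally, we do not find the numerical exponent for half-spaces, and Theorem~\ref{thm:halfspaces} shows that doing so would decide the halving hyperplane conjecture.
A recent preprint~\cite{OpenAI} gives a power saving over Dey's bound for halving lines.
An analogous saving for $\sqrt m$ consecutive levels would lower the exponent $7/3$.

\section{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
Passing to complements changes the sign of $\theta$ and preserves the number of traces, so let $\theta\ge0$.
By monotone convergence, we may assume that $\CU$ is finite.
For $x\in\mathcal X^n$, put
\[
  L_A(x)=\prod_{i\le n}\bigl(1+\theta(\I_A(x_i)-\mu(A))\bigr).
\]
Split $\mathcal X^n$ into disjoint measurable sets $E_A$, $A\in\CU$, such that $L_A$ is the largest of these products on $E_A$.

Let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be independent points with distribution $\mu$.
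Independently of them, let $I$ contain each index $i\le n$ independently with probability $\theta$.
For every $A\in\CU$, define a sample $Z^A$ by
\[
  Z_i^A=\begin{cases}Y_i',& i\in I\text{ and }Y_i\notin A,\\ Y_i,&\text{otherwise}.\end{cases}
\]
Its coordinates are independent, and their density with respect to $\mu$ is
\[
  (1-\theta)+\theta\,\I_A+\theta\,(1-\mu(A))=1+\theta(\I_A-\mu(A)).
\]
Thus $Z^A$ has density $L_A$ with respect to $\mu^{\otimes n}$, and
\[
  \ER\max_AL_A(X)=\sum_A\int_{E_A}L_A\,d\mu^{\otimes n}=\ER\sum_A\I\{Z^A\in E_A\}.
\]
Sets with the same trace on $(Y_i,\ i\in I)$ produce the same sample $Z^A$.
Since the sets $E_A$ are disjoint, at most one set with a given trace contributes to the last sum.
The expected number of these traces is $G_\theta(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
In each case we bound $L_A(X)$ from below and apply Markov's inequality.
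For~\ref{c:net}, take $\theta=-1$.
If $\mu_n(A)=0$, then $L_A(X)=(1+\mu(A))^n$.

For $\theta>0$, the product $L_A(X)$ increases with $\mu_n(A)$ and decreases with $\mu(A)$.
In~\ref{c:chernoff}, we have $1+\theta(1-p)=q/p$ and $1-\theta p=(1-q)/(1-p)$.
Hence $L_A(X)\ge e^{n\kl(q,p)}$ on the event considered.

For~\ref{c:hoeffding}, take $\theta=4\varepsilon\le1$.
If $\mu(A)=p$ and $\mu_n(A)>p+\varepsilon$, then $p<1$ and $\log L_A(X)\ge n\Lambda$, where
\[
  \Lambda=(p+\varepsilon)\log\bigl(1+\theta(1-p)\bigr)+(1-p-\varepsilon)\log(1-\theta p).
\]
We need to show that $\Lambda\ge2\varepsilon^2=\theta^2/8$.
Put $a=1-2p$ and
\[
  w(s)=\bigl(1+s(1-p)\bigr)(1-sp)=1+sa-s^2(1-a^2)/4,
\]
which is positive on $[0,1]$.
Differentiating $\Lambda$ in $\theta$ with $\varepsilon$ fixed, and then substituting $\varepsilon=\theta/4$, we get
\[
  4\Lambda=\int_0^\theta\frac{\theta-s+sa^2}{w(s)}\,ds .
\]
The numerator is nonnegative and $1/w\ge2-w$.
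Therefore $4\Lambda\ge\theta^2/2+\theta^2Q(\theta)$, where
\[
  Q(\theta)=\frac{a^2}2-\frac{a(1+2a^2)}6\,\theta+\frac{(1-a^2)(1+3a^2)}{48}\,\theta^2 .
\]
It remains to check that $Q\ge0$ on $[0,1]$.
For $a\le0$, all three terms are nonnegative.
For $0<a\le1/3$, the discriminant $a^2(17a^4+2a^2-1)/72$ is negative.
For $1/3<a\le1$, we have $a(1+2a^2)/6\ge1/18\ge(1-a^2)(1+3a^2)/24$.
So $Q$ is nonincreasing on $[0,1]$, and
\[
  Q(1)=\frac{1-a}{48}\bigl((4a-1)^2+a+3a^2+3a^3\bigr)\ge0 .
\]
Applying the result to complements gives the two-sided bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We call a family of sets \emph{$\delta$-separated} if $\mu(A\triangle A')\ge\delta$ for all distinct members.
We begin by bounding the size of such families in terms of balanced traces.

\begin{lemma}\label{lem:packing}
Let $k\ge1$ be an integer and $0<\delta\le1$.
Suppose that $\DU\subset\CU$ is $\delta$-separated and $|\mu(A)-1/2|\le\sqrt{v/k}$ for all $A\in\DU$.
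Then
\[
  |\DU|\le C^v\Bigl(1+\frac v{k\delta}\Bigr)^v\,b_\mu(2k).
\]
\end{lemma}
\begin{proof}
We may assume that $\DU$ is finite and nonempty.
Let $g(m)$ be the expected number of traces of $\DU$ on $X_1,\dots,X_m$.
Deleting a point reduces the number of traces by the number of pairs that differ only at this point.
By~\ref{v:edges} and symmetry,
\begin{equation}\label{eq:delete}
  g(m-1)\ge(1-v/m)\,g(m).
\end{equation}
Thus $g(m)/\binom mv$ is nonincreasing, and $g(m')\le(em'/m)^vg(m)$ for $m'\ge m\ge v$.

Next, we repeat the argument of~\cite{Haussler,Mustafa}.
Let $A$ be uniform on $\DU$ and independent of the points, and let $m=\lfloor4v/\delta\rfloor+1$.
Consider the variance of $\I_A(X_m)$ given all $m$ points and the trace of $A$ on the first $m-1$.
By~\ref{v:variance} and symmetry, its expectation is at most $v/m\le\delta/4$.
If this trace is shared by $s$ sets, then the variance, averaged over $X_m$, is at least $(1-1/s)\delta/2$.
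Since $\ER(1/s)=g(m-1)/|\DU|$, we obtain
\[
  |\DU|\le2\,g(\lfloor4v/\delta\rfloor).
\]
For $k<10^4v$, the lemma now follows from~\ref{v:sauer}.
For $k\ge10^4v$, we get $|\DU|\le C^v(1+v/(k\delta))^vg(k)$, and it remains to prove that $g(k)\le C^vb_\mu(2k)$.

Let $r=\lfloor k/(8v)\rfloor\ge k/(16v)$.
By~\eqref{eq:delete}, $g(k-r)\ge\frac67g(k)$.
Call a trace on $k$ points \emph{irregular} if the number of its elements among the last $r$ indices differs from $r/2$ by more than $3\sqrt r$.
For each trace on the first $k-r$ points, choose a representative in $\DU$ using only these points.
Its expected number of points among the last $r$ is within $r\sqrt{v/k}\le\sqrt r$ of $r/2$.
By Chebyshev's inequality, its trace on all $k$ points is irregular with probability at most $1/16$.
The expected number of traces on $k$ points that are not traces of representatives is $g(k)-g(k-r)$.
Hence the expected number of irregular traces is at most $(\frac1{16}+\frac17)g(k)$.

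Now call a trace $T$ on $k$ points \emph{skewed} if $\bigl||T|-k/2\bigr|>20\sqrt{vk}$.
Note that $20\sqrt{vk}\ge5k/\sqrt r$.
After a uniformly random permutation of the points, the number of elements of $T$ among the last $r$ indices has variance at most $r/4$.
If $T$ is skewed, its mean is more than $5\sqrt r$ away from $r/2$, so $T$ becomes irregular with probability at least $15/16$.
By exchangeability, the expected number of skewed traces is at most $\frac{16}{15}(\frac1{16}+\frac17)g(k)\le g(k)/2$.

For each trace $T$ that is not skewed, choose a representative $A$, and then add $k$ new random points.
The trace of $A$ on all $2k$ points is balanced if the number $j$ of new points in $A$ satisfies $|j+|T|-k|\le\sqrt k$.
There are at least $\sqrt k$ such integers $j$.
All of them lie in $[k/4,3k/4]$ and satisfy $|j-k\mu(A)|\le22\sqrt{vk}$.
By Stirling's formula, each has probability at least $C^{-v}/\sqrt k$.
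Distinct traces have distinct extensions, so $b_\mu(2k)\ge C^{-v}g(k)/2$.
\end{proof}

We may assume that $\lambda^2\ge200v$, since otherwise the bound exceeds $1$ for a suitable $C$.
We may also assume that $\varepsilon=\lambda/\sqrt n<1$.
Put
\[
  \beta=4\varepsilon,\qquad N=n/v\ge200,\qquad S(f)=\sum_{i\le n}\bigl(f(X_i)-\mu f\bigr),
\]
where $\mu f=\int f\,d\mu$, and write $S(A)=S(\I_A)$.

We need a refinement of Hoeffding's lemma.
For $\mu(A)=p$, let $\psi_p=\log\mu\, e^{\beta(\I_A-p)}$ and $a=\log(p/(1-p))$.
Taylor's formula gives
\[
  \psi_p=\frac14\int_0^\beta(\beta-s)\Bigl(1-\tanh^2\frac{a+s}2\Bigr)ds .
\]
On a subset of $[0,\beta/2]$ of measure at least $\beta/4$, we have $|a+s|\ge(|a|+\beta)/16$.
Since $|a|\ge|p-1/2|$ and $\beta\le4$, it follows that
\begin{equation}\label{eq:hoeffding}
  n\psi_p\le2\lambda^2-c\lambda^2(p-1/2)^2-cn\varepsilon^4 .
\end{equation}
This also holds for $p\in\{0,1\}$, where $\psi_p=0$.

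\begin{lemma}\label{lem:single}
Let $\mu(A)=p$.
Suppose that a function $h$ satisfies $\mu h^2\le4v/\lambda^2$, and $1\le|h|\le8/\beta$ wherever $h\ne0$.
Then, for all real $x$,
\[
  \PR\bigl(\beta S(\I_A+h)\ge4\lambda^2+x\bigr)\le\frac{C^v}\lambda\exp\bigl(-2\lambda^2-x-c\lambda^2(p-1/2)^2\bigr).
\]
\end{lemma}
\begin{proof}
Put $W=\beta S(\I_A+h)$.
Let $\mu'$ be the distribution with $\mu$-density proportional to $e^{\beta\I_A}$.
This density differs from $1$ by at most $C\beta$.
Since $|h|\le h^2$ and $\beta|h|\le8$,
\[
  \mu'e^{\beta h}\le1+\beta\,\mu'h+C\beta^2\mu'h^2\le1+\beta\,\mu h+C\beta^2\mu h^2 .
\]
As $n\beta^2\mu h^2\le64v$, we obtain $\ER e^W\le C^ve^{n\psi_p}$.

Under $\PR''$, let the points be independent with $\mu$-density proportional to $e^{\beta(\I_A+h)}$.
A change of measure gives, for any $y$,
\[
  \PR(W\ge y)\le2e^{-y}\,\ER e^W\,\sup_z\PR''(z\le W<z+1).
\]
If $|p-1/2|>1/4$, bound the supremum by $1$.
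Half of the second term in~\eqref{eq:hoeffding} then provides the factor $C/\lambda$.

Otherwise, note that $\mu(h\ne0)\le1/50$ and the new density lies between two positive constants.
So both $A\cap\{h=0\}$ and $\{h=0\}\setminus A$ have new measure at least $c$.
Condition on the indices and values of the points with $h\ne0$, and let $n'$ be the number of the other points.
Then $W/\beta$ is a shifted binomial variable with $n'$ trials and success probability in $[c,1-c]$.
Hence the supremum is at most
\[
  C(1+1/\beta)\,\ER''(n'+1)^{-1/2}\le\frac{C}{\beta\sqrt n}\le\frac C\lambda .
\]
Together with~\eqref{eq:hoeffding}, this proves the lemma.
\end{proof}

\emph{Reduction to a finite class.}
Let $\TU$ be a maximal $(1/N)$-separated subfamily of $\CU$.
Lemma~\ref{lem:packing} with $k=v$ gives $|\TU|\le(CN)^v$.
Assign to each $A\in\CU$ a set $D\in\TU$ with $\mu(A\triangle D)<1/N$.
Let $R_D$ be the largest number of sample points in $A\setminus D$ over the sets $A$ assigned to $D$.
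Then $S(A)\le S(D)+R_D+v$.
So $\{\Delta_n>\varepsilon\}$ is covered by the events
\[
  E_{D,r}=\{S(D)\ge n\varepsilon-v-r,\ R_D\ge r\},\qquad D\in\TU,\quad r=0,1,\dots
\]

Under $\PR'$, let the points be independent with $\mu$-density proportional to $e^{\beta\I_D}$.
Each set $A\setminus D$ then has measure at most $1/N$.
An independent sample of size $110n$ misses any given one of them with probability at least $C^{-v}$.
Among $111n$ randomly ordered points, a fixed subset of size at least $r$ falls within the first $n$ with probability at most $111^{-r}$.
Therefore $\PR'(R_D\ge r)\le C^v\,\Pi(111n)\,111^{-r}$.
Changing the measure and using~\eqref{eq:hoeffding}, \ref{v:sauer} and $e^\beta<111/2$, we get
\[
  \PR(E_{D,r})\le e^{n\psi_{\mu(D)}-\beta(n\varepsilon-v-r)}\,\PR'(R_D\ge r)
  \le(CN)^v\,2^{-r}\,e^{-2\lambda^2-cn\varepsilon^4}.
\]

Note that $\lambda\le\sqrt{vN}\le(2N)^v$.
If $\varepsilon\ge N^{-1/6}$, then $n\varepsilon^4\ge vN^{1/3}$.
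The sum over all $D$ and $r$ is then at most $C^ve^{-2\lambda^2}/\lambda$, and the theorem follows.
If $\varepsilon<N^{-1/6}$, then $v/\beta>vN^{1/6}/4$, and the same estimate holds for the sum over $r>v/\beta$.
It remains to bound the probability that
\begin{equation}\label{eq:finite}
  \beta S(D)\ge4\lambda^2-5v\quad\text{for some }D\in\TU .
\end{equation}

\emph{Chaining.}
For $i\ge1$, let $\TU_i$ consist of the sets $D\in\TU$ with
\[
  (i-1)\sqrt v/\lambda\le|\mu(D)-1/2|<i\sqrt v/\lambda .
\]
This family is empty unless $i\le\lambda/2+1$.
In that case $k_i=\lfloor\lambda^2/(2i^2)\rfloor$ is positive and at least $\lambda^2/(4i^2)$.
Put $\delta_j=4^{-j}v/\lambda^2$, and let $J$ be the least integer with $\delta_J\le1/N$.
Then $J\ge1$ and $2^J\le2/\varepsilon=8/\beta$.
For $0\le j\le J$, let $\NU_{i,j}$ be a maximal $\delta_j$-separated subfamily of $\TU_i$, so that $\NU_{i,J}=\TU_i$.
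Lemma~\ref{lem:packing} with $k=k_i$ gives
\[
  |\NU_{i,j}|\le(Ci^24^j)^v\,b_\mu(\lambda^2).
\]

For $j\ge1$, give each member of $\NU_{i,j}$ a parent in $\NU_{i,j-1}$ at distance less than $\delta_{j-1}$.
Every $D\in\TU_i$ then has a chain of ancestors $D=D_J,D_{J-1},\dots,D_0$.
Define
\[
  f_0=\I_{D_0},\qquad f_j=\I_{D_0}+2^j\bigl(\I_{D_j}-\I_{D_{j-1}}\bigr),\quad1\le j\le J .
\]
The function $f_j$ is determined by $D_j$, and it has the form required in Lemma~\ref{lem:single} with $A=D_0$.
Moreover,
\[
  \I_D=2^{-J}f_0+\sum_{j=1}^J2^{-j}f_j
\]
is a convex combination.
Since $\sum_jj2^{-j}\le2$, the inequality in~\eqref{eq:finite} implies that $\beta S(f_j)\ge4\lambda^2-9v+2vj$ for some $0\le j\le J$.
By Lemma~\ref{lem:single}, the probability of~\eqref{eq:finite} is at most
\[
  C^v\,\frac{b_\mu(\lambda^2)}\lambda\,e^{-2\lambda^2}\sum_{i\ge1}\sum_{j\ge0}\Bigl(i^2e^{-c(i-1)^2}(4e^{-2})^j\Bigr)^v .
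\]
The double sum converges for $v=1$, and in general it is at most the $v$-th power of that value.
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The last inequality follows from Theorem~\ref{thm:upper}.
For the middle one, we use the following lemma.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $c_0>0$ with the following property.
Let $\lambda\ge4$, and let $\DU\subset\CU$ be finite.
Suppose that for some $\mu$ and all $A\in\DU$,
\[
  |\mu(A)-1/2|\le1/\lambda,\qquad\sum_{A'\in\DU\setminus\{A\}}e^{-2\lambda^2\mu(A\triangle A')}\le c_0 .
\]
Then $F(\lambda)\ge c|\DU|/\lambda$.
\end{lemma}
\begin{proof}
As $n\to\infty$, the variables $\sqrt n(\mu_n(A)-\mu(A))$, $A\in\DU$, converge jointly to centered Gaussian variables $Z_A$.
Their variances lie in $[1/4-\lambda^{-2},1/4]$, so $\PR(Z_A>\lambda)\ge ce^{-2\lambda^2}/\lambda$.
Further,
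\[
  s^2=\Var(Z_A+Z_{A'})\le1-\Var(Z_A-Z_{A'})\le1-\mu(A\triangle A')+4/\lambda^2 .
\]
Using $s\le1$ and $1/s^2\ge2-s^2$, we get
\[
  \PR(Z_A>\lambda,\ Z_{A'}>\lambda)\le\frac1\lambda e^{-2\lambda^2/s^2}
  \le\frac{e^8}\lambda\,e^{-2\lambda^2}e^{-2\lambda^2\mu(A\triangle A')}.
\]
For small $c_0$, the lemma follows from Bonferroni's inequality.
\end{proof}

Let $m=\lambda^2/((v+1)\log\lambda)^2$, and take points $x_1,\dots,x_j$, $j\le m$, with $B(m)$ balanced traces.
If $j<16$, then $B(m)<2^{16}$.
It then suffices to apply Lemma~\ref{lem:gauss} to one set other than $\emptyset$ and $\mathcal X$, and a two-point distribution giving it measure $1/2$.

If $j\ge16$, every balanced trace has between $j/4$ and $3j/4$ elements.
By averaging, there are indices $a,a'$ such that at least $\frac3{16}B(m)$ balanced traces contain $a$ and do not contain $a'$.
Let $\DU$ contain one set for each of them.
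Put $\tau=\sqrt j/\lambda$.
Let $\mu$ give mass $\tau/j$ to each $x_i$, and additional mass $(1-\tau)/2$ to each of $x_a$ and $x_{a'}$.
For distinct $A,A'\in\DU$,
\[
  |\mu(A)-1/2|\le\frac\tau{\sqrt j}=\frac1\lambda,\qquad
  \mu(A\triangle A')\ge\frac\tau j\ge\frac{(v+1)\log\lambda}{\lambda^2}.
\]
By~\ref{v:sauer}, $|\DU|\le\lambda^{2v}$.
So the sum in Lemma~\ref{lem:gauss} is at most $\lambda^{-2}$, and $F(\lambda)\ge cB(m)/\lambda$.

For the first inequality, take $j\le\lambda^2$ points with $B(\lambda^2)$ balanced traces.
If $j\le m$, then $B(\lambda^2)=B(m)$.
Otherwise, let $\mu$ give mass $1/j$ to each point, and choose one set for each balanced trace.
These sets are $\lambda^{-2}$-separated, and their measures are within $1/\sqrt j$ of $1/2$.
Lemma~\ref{lem:packing} with $k=\lfloor m/2\rfloor$ gives $B(\lambda^2)\le C_v(\log\lambda)^{2v}B(m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discs}]
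Every trace of a disc or a half-space can be realized with no point on the boundary, so it survives a small perturbation of the points.
Hence it suffices to bound $B$ for points in general position.
By~\ref{g:lee}, $B(m)=O(m^{5/2})$, and Theorem~\ref{thm:upper} gives $F(\lambda)\le C\lambda^4$.

For the lower bound, let $\mu$ be uniform on $[0,1]^2$.
Consider discs with center in $[0.45,0.55]^2$ and radius within $1/(4\lambda)$ of $1/\sqrt{2\pi}$.
For large $\lambda$, they lie in the square and have measures within $1/\lambda$ of $1/2$.
The area of the symmetric difference of two such discs is at least $c$ times the Euclidean distance between their three-dimensional parameters.
Choose the parameters from a cubic grid with step $L/\lambda^2$.
For a large constant $L$, the conditions of Lemma~\ref{lem:gauss} hold, and there are at least $c\lambda^5$ discs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
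As above, consider $m>d$ points in general position.
The affine functions that are nonnegative on a given trace and nonpositive on the other points form a pointed cone with nonempty interior.
An extreme ray of this cone vanishes at exactly $d$ points.
So the trace consists of the points on the positive side of some $k$-facet together with a subset of its vertices.
The number of balanced traces is therefore at most $2^dM$, where $M$ is the total number of $k$-facets with $|k-m/2|\le\sqrt m+d$.

For $d=2$, \ref{g:dey} gives $M=O(m^{5/3})$.
By Theorem~\ref{thm:upper}, $F(\lambda)=O(\lambda^{7/3})$.

For general $d$, we follow the usual argument for a single level~\cite{ABFK}.
Project the facets to $\mathbb R^{d-1}$ along a generic direction.
By~\ref{g:selection}, some generic line meets at least $c_d(M/m^d)^{\sigma_d}m^d-C_dm^{d-1}$ of them.
By~\ref{g:lovasz}, it meets at most $C_dm^{d-1/2}$.
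Thus $M\le C_dm^{d-1/(2\sigma_d)}$, and the upper bound holds with $\kappa_d=1/\sigma_d$.

For the lower bound, take points $x_1,\dots,x_s$ with $H_d(s)$ halving hyperplanes, where $s\ge2d$.
Let $u$ be a very short vector that is not parallel to any hyperplane spanned by them.
Replace each $x_a$ by the cluster $x_a+u,x_a+2u,\dots,x_a+su$.
Fix a halving hyperplane through $x_{a_1},\dots,x_{a_d}$ and integers $i_1,\dots,i_d$ with $|i_l-s/2|\le s/(2d)$.
Consider the hyperplane through the points $x_{a_l}+(i_l+1/2)u$, $l\le d$.
One of its sides contains $(s-d)/2$ whole clusters, $i_l$ points of the cluster $a_l$ for each $l$, and no other points.
This trace has size within $s/2$ of $s^2/2$, so it is balanced.
It determines both the $d$ clusters that are cut and the numbers $i_l$.
Consequently,
\[
  B(s^2)\ge\Bigl(\frac s{2d}\Bigr)^dH_d(s).
\]
Half-spaces have VC dimension $d+1$.
By Theorem~\ref{thm:lower},
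\begin{equation}\label{eq:halving}
  F(\lambda)\ge c_d\,\frac{s^dH_d(s)}\lambda\qquad\text{for }2d\le s\le\frac\lambda{(d+2)\log\lambda}.
\end{equation}
Take the largest admissible $s$ and apply~\ref{g:toth}.
The powers of $\log\lambda$ are absorbed by decreasing $c_d$, which proves the lower bound.

Finally, if $F(\lambda)=\lambda^{2d-2+o(1)}$, then~\eqref{eq:halving} and~\ref{g:toth} give $H_d(s)=s^{d-1+o(1)}$.
Conversely, if $H_d(s)=s^{d-1+o(1)}$, then~\ref{g:levels} gives $M\le m^{d-1/2+o(1)}$.
Theorem~\ref{thm:upper} yields $F(\lambda)\le\lambda^{2d-2+o(1)}$, which matches the lower bound.
\end{proof}

\end{document}
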